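# THE EXTREMAL FAMILY OF THE DEGREE SEQUENCE

Claude

*Autonomous unpublished manuscript*

A random infinite graph or binary array is summarized if the probability of each finite part depends only on its degrees. We classify the extreme points of the set of summarized laws, a problem which goes back to Lauritzen's work on the Rasch model. We (i) show that every extreme law splits into independent blocks, each of which is a β-model, a conditional Rasch model, or a uniform law with prescribed degrees; (ii) prove that such a uniform law is unique, however fast the degrees grow; and (iii) deduce a de Finetti theorem which characterizes mixtures of β-models and applies to sparse graphs. No exchangeability is assumed.

*AMS subject classifications:* Primary 60G09, 62B05; secondary 05C80

*Keywords and phrases:* Bayesian nonparametrics, sufficiency, ergodic decomposition, Rasch model, β-model, sparse graphs, loop erasure

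## 1. Introduction

A Bayesian model for an infinite random structure is usually justified by a representation theorem: An assumption on the data determines a convex set of laws, and the extreme points of this set form the parameter space. For graphs, the usual assumption is exchangeability, which forces the graph to be dense or empty. Orbanz [17], building on Lauritzen [12], proposed to derive nonparametric models from sufficient statistics instead. His ergodic decomposition theorem guarantees that a parameter space exists, but the extreme points must still be found for each statistic. His graph example again yields dense graphs, and he names sparsity as an unresolved difficulty.

The most basic statistic of a network is its degree sequence. For a binary array this is the list of row and column sums, the sufficient statistic of the Rasch model [19]. Lauritzen [11, 12] studied its extremal family and identified part of it. He later solved the problem under the additional assumption that rows and columns are exchangeable [13], which again excludes sparse arrays.

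We solve the problem without that assumption, for arrays and for graphs (Theorem 2.5). Where vertices differ in infinitely many neighbors, parameters appear as limiting odds and edges become independent. This gives a de Finetti theorem for graphs of any density (Corollary 2.6), and an exact criterion for a Rasch law to be extreme (Corollary 2.7).

The difficult case is the opposite one, in which any two neighborhoods differ by a finite set. Each vertex then has a finite renormalized degree. The question is whether these degrees exhaust the parameter, or whether further parameters hide at infinity, as they do for Gibbs measures with a phase transition. We prove that none do (Theorem 2.2).

*Article Structure.* Sec. 2 contains the results and Sec. 3 examples. Sec. 4 compares them with earlier work. Proofs are given in App. A, and App. B states the facts we quote.

*Notation.* We write $ij$ for the unordered pair $\{i,j\}$ and $[\,\cdot\,]$ for the indicator of a statement. The image of a measure $P$ under a map $T$ is $T_\#P$. Vertices are labeled by distinct positive integers.

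## 2. Results

A *design* $E$ is either the set of all pairs in a countable set $V$, or the set of all pairs between two disjoint countable sets $R$ (rows) and $C$ (columns). Its *sides* are $V$ in the first case, and $R$ and $C$ in the second. A *graph* is an element $x\in\{0,1\}^E$. We write $x\sim y$ if $x$ and $y$ differ on finitely many pairs and $\sum_j(x_{ij}-y_{ij})=0$ for every $i$.

**Definition 2.1.** A law on $\{0,1\}^E$ is *summarized* if, on each finite vertex set, graphs with the same degree sequence have the same probability.

Equivalently, the law is invariant under $\sim$ (App. B). The standard example is the law $P_\beta$ with independent edges and

$$P_\beta\{X_{ij}=1\}=\frac{e^{\beta_i+\beta_j}}{1+e^{\beta_i+\beta_j}}\;. \tag{2.1}$$

This is the β-model on a complete design, and the Rasch model on a bipartite one.

### 2.1. *Uniform laws on infinite graphs*

A graph on a bipartite design can be read as an orientation: $i\to j$ if $x_{ij}=1$ and $j\to i$ otherwise, for $i\in R$ and $j\in C$. Then $\sim$ relates orientations which differ by the reversal of finitely many directed cycles.

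**Theorem 2.2.** *Let $R$ and $C$ be countably infinite and let $d:R\cup C\to\{0,1,2,\dots\}$ be arbitrary. At most one summarized law is concentrated on the orientations with out-degrees $d$.*

To state the consequence for general designs, fix a vertex set $H$. A *defect* is an edge with both ends outside $H$, or a non-edge with both ends in $H$. Call $x$ *$H$-bounded* if it has finitely many defects and, for each $i$, $x_{ij}=[j\in H]$ for all but finitely many $j$ with $ij\in E$. For such graphs define

$$d^H_i(x):=\sum_{j:\,ij\in E}\bigl(x_{ij}-[j\in H]\bigr),\qquad \Phi^H(x):=\text{number of defects}.$$

A finite change which alters the degrees by $(\delta_i)$ alters $\Phi^H$ by

$$\tfrac12\Bigl(\sum_{i\notin H}\delta_i-\sum_{i\in H}\delta_i\Bigr). \tag{2.2}$$

Hence $d^H$ and $\Phi^H$ are invariant under $\sim$. A *fiber* is the set of $H$-bounded graphs with given values of $d^H$ and $\Phi^H$.

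**Corollary 2.3.** *Each fiber carries at most one summarized law.*

We call this law the *uniform law* on the fiber. On a finite design it is the uniform distribution on graphs with given degrees.

### 2.2. *The extremal family*

Associate with $x$ a digraph $\vec x$ which has two copies $i^+,i^-$ of each vertex. For every ordered pair $(i,j)$ with $ij\in E$, it has the arc $i^+\to j^-$ if $x_{ij}=1$, and the arc $j^-\to i^+$ if $x_{ij}=0$.

**Definition 2.4.** A *block* of $x$ is a set $\{ij\in E: i^+,j^-\in\Gamma\}$, where $\Gamma$ is a strong component of $\vec x$ with more than one vertex. The graph is *irreducible* if $E$ is a block.

Exchanging signs and reversing arcs preserves $\vec x$. A component is either fixed by this symmetry or disjoint from its image. Hence each block is a design, complete in the first case and bipartite in the second, and distinct blocks have disjoint vertex sets.

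**Theorem 2.5.** *A law on $\{0,1\}^E$ is an extreme summarized law if and only if the blocks and the values of all pairs outside the blocks are almost surely constant, the restrictions to the blocks are independent, and the law on each block has one of the following forms.*

*(a) It is $P_\beta$, where $\sum_i e^{-|\beta_i|}$ diverges on every side of the block.*

*(b) The block is bipartite. Possibly after exchanging its sides $R$ and $C$, there are $\beta\in\mathbb R^R$ with $\sum_{i\in R}e^{-|\beta_i|}<\infty$ and integers $(k_j)_{j\in C}$ such that the columns are independent, and column $j$ consists of independent Bernoulli variables with odds $e^{\beta_i}$, conditioned on*

$$\sum_{i\in R}\bigl(X_{ij}-[\beta_i>0]\bigr)=k_j\;. \tag{2.3}$$

*No column consists only of zeros or only of ones, and $\sum_j\mathbb P\{X_{pj}\ne X_{qj}\}=\infty$ for all rows $p\neq q$.*

*(c) It is the uniform law on a fiber.*

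In the language of statistical mechanics, the degrees are canonical in (a), microcanonical on one side in (b), and microcanonical in (c). We do not decide which infinite fibers carry a law. Corollary 2.7 below supplies many that do.

### 2.3. *De Finetti representation*

For distinct vertices $p,q$ on the same side, let $N_{pq}$ be the set of $w\ne p,q$ adjacent to $p$ but not to $q$. Let $\mathbf T$ be the set of $\beta$ for which $\sum_ie^{-|\beta_i|}$ diverges on every side.

**Corollary 2.6.** *Let the sides of $E$ be infinite. A law $\mu$ has the form*

$$\mu=\int_{\mathbf T}P_\beta\;\mathbf q(d\beta) \tag{2.4}$$

*if and only if it is summarized and all sets $N_{pq}$ are almost surely infinite. In this case $P_\beta$ is almost surely a function of $X$, and*

$$\beta_p-\beta_q=\lim_{n\to\infty}\log\frac{|N_{pq}\cap\{1,\dots,n\}|}{|N_{qp}\cap\{1,\dots,n\}|}\qquad\text{a.s.} \tag{2.5}$$

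*The prior $\mathbf q$ is unique, provided that on a bipartite design one coordinate of $\beta$ is fixed.*

**Corollary 2.7.** *$P_\beta$ is extreme if and only if $\beta\in\mathbf T$. If $\sum_ie^{-|\beta_i|}$ converges on every side, the ergodic components of $P_\beta$ are its conditional laws given $(d^H,\Phi^H)$, where $H=\{i:\beta_i>0\}$.*

## 3. Applications and examples

### 3.1. *Random Sparse Graphs*

**Example 3.1** (Power laws). On the complete design on $\mathbb N$, let $\beta_i=-\gamma\log i$. For $0<\gamma<1$, the first $n$ vertices span of order $n^{2-2\gamma}$ edges in expectation, and vertex $i$ has expected degree of order $n^{1-\gamma}i^{-\gamma}$ among them. By Corollary 2.7, the law is extreme for $0<\gamma\le1$ and not for $\gamma>1$. In particular, $\gamma=\frac12$ gives an extreme law with linearly many edges.

**Example 3.2** (A conjugate prior). Adding independent standard Gaussian variables to these $\beta_i$, for $0<\gamma\le 1$, defines a prior $\mathbf q_0$ on $\mathbf T$. Its posteriors have densities proportional to

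$$\exp\Bigl(\sum_i g_i\beta_i-\sum_{i<j}\lambda_{ij}\log(1+e^{\beta_i+\beta_j})\Bigr)$$

with respect to $\mathbf q_0$. An observed finite graph adds its degrees to $g$, and adds one to $\lambda_{ij}$ for each observed pair. This is parametric conjugacy as discussed in [17]. The update is elementary. Corollary 2.6 shows that the likelihood behind it is forced, once degrees are sufficient and all sets $N_{pq}$ are infinite.

### 3.2. *Item Response Arrays*

Let rows be test items and columns be persons. With finitely many items, (b) is Rasch's conditional model given the scores of the persons. Theorem 2.5 shows that this regime persists for infinitely many items precisely when $\sum_{i\in R}e^{-|\beta_i|}$ converges.

**Example 3.3** (Increasing difficulty and ability). Give the $i$th item the parameter $-\sqrt i$ and the $j$th person the parameter $\sqrt j$. Each person solves finitely many items, and each item is failed by finitely many persons. Almost surely, infinitely many switches of $2\times2$ submatrices are possible, so the conditional law given these counts has no atoms. By Corollary 2.7 it is nonetheless extreme: The counts determine every event that is invariant under $\sim$.

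## 4. Related work

### 4.1. *Extremal families*

The problem is due to Lauritzen [11, 12], whose partial results include conditions for a Rasch law to be extreme. The necessity of $\beta\in\mathbf T$ in Corollary 2.7 is elementary, and we claim no novelty for it. Summarized laws which are also exchangeable are treated in [13, 14]. The one-dimensional problem, for weighted binary sequences, was solved by Pitman [18] and Lauritzen [12]; see also [1]. We use that result. The comparison of two rows in (2.5) is Rasch's [19]. Blocks are an infinite version of Tyshkevich's decomposition [21], and of the digraph which governs the existence of estimates in [6].

The closest analogue of our classification concerns transition counts. Diaconis and Freedman [5] treated recurrent sequences. Their conjecture that transient extreme laws are determined by their counts was proved by Halberstam and Hutchcroft [9], who also leave open which counts admit a law. Theorem 2.2 plays the same role for degrees. Their proof rests on a bijection with spanning trees, for which we know no counterpart here.

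### 4.2. *Network models*

Finite uniform graphs with given degrees are compared with the β-model in [2, 4] for dense degree sequences, and in cut norm for sparser ones in [16]. These approximation results do not identify extreme points. Sparse graphs are obtained from a different symmetry, the exchangeability of a random measure, in [3, 22].

### 4.3. *Methods*

Exchanging two samples along their disagreements is a standard approach to uniqueness [e.g. 20]. Our collision involution is a variant of Fomin's [7], and Lemma A.1 is the reordering of loops familiar from Wilson's algorithm [23]. Contradicting a local approximation by a distant modification is the method of Lyons and Schramm [15].

## APPENDIX A: PROOFS

Two auxiliary results are proved at the end of this appendix. Let $w_1,\dots,w_k$ be distinct vertices of a directed multigraph. A *loop system* for this ordering is a list of closed walks, possibly empty, which together use no arc twice, such that the $i$th is based at $w_i$ and avoids $w_1,\dots,w_{i-1}$.

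**Lemma A.1.** *The loop systems for any two orderings are in bijection. The bijection preserves the set of arcs used, and changes the succession of arcs only at $w_1,\dots,w_k$.*

**Lemma A.2.** *An extreme summarized law under which $X$ is almost surely irreducible has one of the forms (a), (b), (c).*

### A.1. Proof of Theorem 2.2

Let $\mu$ and $\nu$ be two such laws. In an orientation with out-degrees $d$, all but finitely many vertices of one side point to any given finite subset of the other. Hence $\{w:d(w)\le n\}$ is finite for each $n$.

We decompose the disagreements of two samples into walks, and show that the walk through a given pair is equally likely to run in either direction. For an infinite walk, this is done by exchanging its two ends far away.

**(1) Two replicas.** Draw independent *replicas* $X\sim\mu$ and $Y\sim\nu$. Regard each pair as a *step* from its tail in $X$ to its tail in $Y$. If the tails agree, the step stays at that vertex and is called *lazy*. We write $p\Rightarrow q$ if $p\to q$ in both replicas.

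Exactly $d(w)$ steps end at $w$, and $d(w)$ steps start there. Match them by a uniform bijection, independently for each $w$. This defines a permutation $\pi$ of the steps. Its orbits are closed or doubly infinite walks, which visit each vertex finitely often. The law $P$ of $\omega=(X,Y,\pi)$ is invariant under all finite changes which preserve the out-degrees.

Fix a pair $e$, and let $\Omega_e$ be the event that $e$ is not lazy. We construct a $P$-preserving involution of $\Omega_e$ which reverses $e$ and preserves the orientation of all lazy pairs. This suffices. Indeed, let $A$ prescribe the orientation of finitely many other pairs, and let $e^\pm$ be the two orientations of $e$. The involution gives

$$\mu(A\cap e^+)\,\nu(A\cap e^-)=\mu(A\cap e^-)\,\nu(A\cap e^+),$$

and $\mu=\nu$ follows by induction on the number of prescribed pairs.

To *reverse* a walk means to exchange $X$ and $Y$ on its steps and traverse them in the opposite order. If the orbit of $e$ is finite, the involution reverses it.

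**(2) The spine.** If the orbit is infinite, deleting $e$ leaves two *rays*, both read away from $e$. Repeat the following operation. Let $w$ be the starting vertex of the two remaining rays which has the smaller label. If both remaining rays visit $w$, declare a *collision* and stop. Otherwise, *process* $w$: Remove from its ray the closed walk up to the last visit to $w$, which we call the *loop at $w$*, and the next step.

At a collision, reverse the closed walk between the last visits of the two rays to $w$. This walk contains $e$. The operation exchanges two final segments of the rays, which avoid all processed vertices. Hence the new configuration has the same collision, and we have a $P$-preserving involution on collisions.

Let $\mathbf S$ be the event that the orbit is infinite and no collision occurs. On $\mathbf S$, the orbit consists of a doubly infinite self-avoiding path $\eta$, the *spine*, with a loop at each vertex. The processing order depends only on $\eta$, and each loop avoids all vertices processed earlier. Conversely, every orbit of this form belongs to $\mathbf S$ and has spine $\eta$.

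Let $I_m$ be the set of spine vertices which precede, on their ray, the first label greater than $m$. It is an initial segment of the processing order, and the order outside $I_m$ depends only on the two remaining paths.

Define $T:\mathbf S\to\mathbf S$ by reversing the spine while each loop keeps its direction. It remains to show that $T$ preserves $P|_{\mathbf S}$.

**(3) Negligible events.** For $\omega,\omega'\in\mathbf S$, write $\omega\approx\omega'$ if both the configurations and their spines differ in finitely many pairs. The map $T$ preserves this relation. Hence

$$Q:=\bigl(P|_{\mathbf S}-T_\#(P|_{\mathbf S})\bigr)^+$$

is invariant under $\approx$. It satisfies $Q\le P$ and is singular to $T_\#Q$. We must show $Q=0$. By singularity, for each $\varepsilon>0$ there is an event $G$, depending on $(X_f,Y_f,\pi(f))$ for $f$ in a finite set $F_0$, such that

$$Q(G^c)<\varepsilon\qquad\text{and}\qquad Q\{T\omega\in G\}<\varepsilon\;. \tag{A.1}$$

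Call events $A_n$ *negligible* if $Q(A_n)\to0$. A *bounded transport* assigns to each $\omega\in A_n$ a random $\omega'\approx\omega$, such that the probabilities of reaching any given $\omega'$ sum over $\omega$ to at most a constant $K$ independent of $n$. By (B.1), events with a bounded transport into negligible events are negligible.

A transport is *reversing* if, for each $\omega$ and each finite set of pairs, every possible $\omega'$ agrees with $T\omega$ on that set once $n$ is large. Events with a bounded reversing transport are also negligible. Indeed, by (A.1) the transport takes values in $G^c$ outside a set of measure $\varepsilon+o(1)$. Hence $Q(A_n)\le(1+K)\varepsilon+o(1)$.

**(4) Excision.** Suppose a step $f$ lies on the loop at $w$. To *excise* $f$, cut this loop at its last departure from $w$ not later than $f$, and close the final piece into a separate orbit. This preserves $X$, $Y$ and the spine. For given $f$ it is injective: $w$ is the earliest processed spine vertex on the new orbit of $f$, and the piece starts at the last departure from $w$ not later than $f$.

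**(5) Reconnections.** Call a column *low* if its out-degree is at most $n$. On each ray of the spine, find the last low column and the row which follows it. Number the vertices of the two rays outward as $(a_i)$ and $(b_i)$, such that these columns are $a_0$ and $b_{-1}$, and $d(a_1)\ge d(b_0)$. Break ties by labels. Then

$$d(a_1)\ge d(b_0),\qquad d(a_2),\,d(b_1)>n\ge d(a_0),\,d(b_{-1})\;. \tag{A.2}$$

Let $U=\{a_i,b_i:-1\le i\le4\}$. For fixed $\omega$, this set is defined for large $n$ and leaves every finite set as $n\to\infty$. We call the pair $a_1b_1$ the *chord*.

Fix a replica. In this part and the next, arrows denote only its arcs off the spine. Each spine vertex $w$ is the tail of $d(w)-1$ such arcs. For $p,q\in U$ on the same side, let $D(p,q)$ be the number of *midpoints* $w$ with $p\to w\to q$. Counting out-arcs gives

$$r(p,q):=D(p,q)-D(q,p)=d(p)-d(q)+\sum_{w:\,pw\in\eta}[q\to w]-\sum_{w:\,qw\in\eta}[p\to w]\;. \tag{A.3}$$

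Call $(p,q)$ a *link* if $D(p,q)\ge\max\{1,D(q,p)\}$. This holds if $r(p,q)\ge1$, and also if $r(p,q)\ge0$ and $D(q,p)\ge1$. Write $p\leadsto q$ if a chain of links and arcs within $U$ leads from $p$ to $q$.

If a link has a midpoint in $U$, replace it by two arcs. We can thus take chains to be self-avoiding, with all midpoints outside $U$. To *flip* a chain, choose a uniform midpoint for each link and reverse all arcs of the resulting trail. This moves one unit of out-degree from its first vertex to its last.

The *first reconnection* replaces the spine pairs $a_1a_2,\,b_0b_1$ by $a_1b_1,\,a_2b_0$. This exchanges the ends of the rays. The arcs on $a_1b_1$ and $a_2b_0$ are lost, and the out-degrees must be restored in each replica:

- If one of their tails is in $\{a_1,a_2\}$ and the other in $\{b_0,b_1\}$, orient the two freed pairs out of these tails.
- If both tails are in one of these sets, flip a chain from the other set to this one, with no interior vertex in either. One vertex in each set then lacks an out-arc. Orient the freed pairs out of these two vertices.

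If the required chain does not exist, the replica *blocks* the reconnection. The *second reconnection* is defined by exchanging the letters $a$ and $b$. Finally, a *chord flip* keeps the spine. It applies if, in one replica, a chain leads from the head of the chord to its tail, and it reverses the chord and flips this chain.

Each operation changes boundedly many pairs, and extends to $\pi$ as follows. First excise those changed pairs which lie on loops. Then use Lemma A.1 to reorder the loops according to the new spine. This concerns only the loops in a finite set $I_m$, from the first vertex of $U$ onward. Direct the new spine to agree with the old one far from $e$. At each vertex, let the new steps off the orbit of $e$ take the places in $\pi$ of those which have disappeared, in order of labels.

These are bounded transports. Given $\omega'$, the set $U$ lies within bounded distance of the last low columns of its spine. Hence there are boundedly many possibilities for $U$, the old arcs within $U$, the chains, and the list of excisions. Once the midpoints are also given, every stage is invertible. The midpoint used for a link $(p,q)$ is a midpoint from $q$ to $p$ in $\omega'$. There are at most $D(q,p)+O(1)=O(D(p,q))$ of these, and it was chosen with probability $1/D(p,q)$.

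The reconnections are reversing. They reverse the spine between $e$ and $U$, and all other changes leave every finite set. For midpoints this holds because they point into $U$ and out-degrees are finite. For excisions it holds because each loop is finite. Hence, outside a negligible event, each reconnection is blocked by some replica.

**(6) Blocked configurations.** Suppose a replica has $b_1\to a_1$ and $b_0\to a_2$. By (A.3),

$$r(a_1,b_0)\ge d(a_1)-d(b_0)+[b_0\to a_0]\;. \tag{A.4}$$

If $b_0\to a_0$, then $a_1\leadsto b_0$. Otherwise $a_0\to b_0\to a_2$, while $r(a_2,a_0)\ge d(a_2)-d(a_0)-1\ge0$, so $a_2\leadsto a_0\to b_0$. In both cases the replica does not block the first reconnection.

If $d(a_1)=d(b_0)$, the same argument applies with the rays exchanged, and no replica blocks it. This case is therefore negligible, and we may assume

$$d(a_1)>d(b_0),\qquad d(b_1)>d(a_0)\;. \tag{A.5}$$

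The rest of this part uses only (A.5), which is symmetric in $a$ and $b$. By (A.4) and its mirror image, a replica $Z$ which blocks the first reconnection has $a_1\to b_1$ and $a_2\to b_0$. A replica $Z'$ which blocks the second has $b_1\to a_1$ and $b_2\to a_0$. Thus $Z\ne Z'$, and *the event that the chord is lazy is negligible*. A chord flip makes a non-lazy chord lazy, so we may also assume that no chord flip is possible. We claim that then

$$a_2\Rightarrow b_0\qquad\text{and}\qquad b_2\Rightarrow a_0\;. \tag{A.6}$$

By symmetry it suffices to exclude $b_0\to a_2$ in $Z'$. In that case $a_1\leadsto b_0\to a_2$ in $Z'$, by (A.4). Since there is no chord flip, no chain in $Z'$ leads from $\{a_1,a_2\}$ to $b_1$. Since $Z$ blocks, no chain in $Z$ leads from $b_1$ to $\{a_1,a_2\}$. With $\delta=d(b_1)-d(a_2)$, equation (A.3) gives

$$0\ge r(b_1,a_2)\ge\delta+1-[b_1\to a_3]\ \text{ in }Z,\qquad 0\le r(b_1,a_2)\le\delta-[b_1\to a_3]\ \text{ in }Z'.$$

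Hence $\delta=0$. Moreover $a_1\to b_1\to a_3$ in $Z$, and $a_3\to b_1\to a_1$ in $Z'$. The excluded chains now force $r(a_3,a_1)\le-1$ in $Z$ and $r(a_3,a_1)\ge1$ in $Z'$. Since

$$r(a_3,a_1)=d(a_3)-d(a_1)+[a_1\to a_4]-[a_3\to a_0],$$

this requires $a_0\to a_3$ in $Z'$. But then $r(a_2,a_0)\ge d(a_2)-d(a_0)=d(b_1)-d(a_0)\ge1$ in $Z'$. Thus $a_2\leadsto a_0\to a_3\to b_1$, a contradiction. This proves (A.6).

**(7) The chord escapes.** A non-lazy step *escapes* if it lies on an infinite orbit other than that of $e$, and is both the last departure of this orbit from its initial vertex and the first arrival at its final vertex. We show that the chord escapes outside a negligible event. By excision, it suffices to bound the measure of the event that the chord is non-lazy, lies off the orbit of $e$, and begins or ends a closed subwalk of its own orbit.

Fix a finite vertex set $\Lambda$. Condition on the orbit of $e$, on the pairs not inside $\Lambda$, and on the bijections at vertices outside $\Lambda$. By invariance, $Q$ is uniform on the remaining possibilities. The number of ways to complete $\pi$ does not depend on $(X,Y)$, so the replicas are conditionally independent. Let $s$ and $s'$ be their probabilities of $a_1\to b_1$.

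Suppose a closed subwalk as above lies within $\Lambda$. Reverse the shortest one beginning with the chord or, failing that, the shortest one ending with it. This map is at most two-to-one and reverses the chord. The conditional probability of such a subwalk is therefore at most

$$3\min\{s(1-s'),\,s'(1-s)\}\le\tfrac32\bigl(ss'+(1-s)(1-s')\bigr),$$

which is $\frac32$ times the conditional probability that the chord is lazy. Integrating and letting $\Lambda$ increase proves the claim.

For a vertex $w$, let $t_w$ be the number of infinite orbits through $w$ other than that of $e$. At most $2t_w$ escaping steps are incident with $w$. Let $c_w$ be the number of steps starting at $w$ which lie on loops or on finite orbits. Then

$$\int\frac{(1+c_w)\,t_w}{d(w)}\,dQ\le3\qquad\text{for }w=a_1\text{ and }w=b_1\;. \tag{A.7}$$

To see this, take a step $f$ from $w$ on a finite orbit, and one of the $t_w$ infinite orbits. Insert the finite orbit, started at $f$, just before the last departure of the infinite orbit from $w$. Given $f$, this is injective and preserves the spine. There are $d(w)$ possible steps $f$, so by (B.1) finite orbits contribute at most $1$ to (A.7). Loops contribute at most $1$ by first excising $f$. Finally, $t_w\le d(w)$.

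**(8) Deleting two vertices.** Fix $K$, and fix $\varepsilon,G,F_0$ as in (A.1). Choose $m=m(n)$ so large that $U\subset I_m$ outside a negligible event. If $U\subset I_m$ and (A.6) holds, put $u=a_1$ and $v=b_1$, and define $\omega'\approx\omega$ as follows.

- The new spine omits $u$ and $v$, and uses the pairs $a_0b_2$ and $b_0a_2$. It is directed like the old one far from $e$.
- The freed pairs become lazy, with $a_2\Rightarrow u\Rightarrow a_0$ and $b_2\Rightarrow v\Rightarrow b_0$. The steps $a_2u$ and $b_2v$ take the places in $\pi$ of the lazy steps $a_2b_0$ and $b_2a_0$.
- The loops in $I_m$ are reordered according to the new spine, with $u$ and $v$ last. The loops at $u$ and $v$ are then closed into two separate orbits by the lazy steps $ua_0$ and $vb_0$.

This transport is reversing, and $\omega$ is determined by $\omega'$, $u$, $v$ and the naming of the rays. It need not be bounded, because $u$ and $v$ are forgotten.

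Let $A_n$ be the event that $\omega'$ is defined and lies in $G^c$, the chord escapes, $u$ and $v$ belong to no pair in $F_0$, and $(1+c_w)t_w\le Kd(w)$ for $w=u,v$. By the preceding parts and Markov's inequality,

$$Q(\mathbf S\setminus A_n)\le 6/K+\varepsilon+o(1)\;. \tag{A.8}$$

**(9) Counting preimages.** Take any $\omega'\in\mathbf S$ and choose one of its rays as the first. On the first ray of its spine, let $a_0$ be the last low column and $b_2$ the next vertex. On the second, let $b_0,a_2$ be the two vertices after the last low column. Suppose these four vertices exist and lie in $I_m$; otherwise the sums below are empty.

A *candidate* is a row $u$ with $a_2\Rightarrow u\Rightarrow a_0$, or a column $v$ which is not low and has $b_2\Rightarrow v\Rightarrow b_0$. We also require that it is off the spine, is not visited by loops based outside $I_m$, and belongs to no pair in $F_0$. There are finitely many candidates.

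Remove the lazy steps $ua_0$ and $vb_0$ of all candidates from $\pi$. The step of a candidate $w$ can be put back in $d(w)$ positions: before another step starting at $w$, or as an orbit by itself. Given the reduced configuration, these positions are independent and uniform under $Q$ and under $P$. They do not affect the spine, the candidates, the numbers $t_w$, the escaping steps, or the event $G$.

Color the finite orbits of the reduced configuration red or blue by fair coin flips. A position is *admissible* if it forms an orbit by itself, or lies on a finite orbit which avoids $I_m$ and has the right color: red for rows, blue for columns. Let $\lambda_w$ be the fraction of admissible positions of $w$.

Call a pair $(u,v)$ of candidates *good* if the step $uv$ escapes and $\lambda_ut_u,\lambda_vt_v\le K$. Each $w$ lies in at most $2t_w$ good pairs. By the Cauchy–Schwarz inequality,

$$M:=\sum_{\text{good}}\lambda_u\lambda_v\le\Bigl(\sum_{\text{good}}\lambda_u^2\sum_{\text{good}}\lambda_v^2\Bigr)^{1/2}\le2K\sqrt L,\qquad L:=\sum_u\lambda_u\sum_v\lambda_v\;. \tag{A.9}$$

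Write $\langle\,\cdot\,\rangle$ for the expectation over colors, summed over the two choices of first ray.

If $\omega'$ arises from $\omega\in A_n$, then $\lambda_w\le(1+c_w(\omega))/d(w)$ for the two deleted vertices, so they form a good pair. Their positions are both admissible with probability at least $\frac14$. By (B.1) and averaging over positions,

$$Q(A_n)\le4\int_{G^c}\langle M\rangle\,dQ\;. \tag{A.10}$$

We claim that

$$\int_{\mathbf S}\langle L\rangle\,dP\le2\;. \tag{A.11}$$

The left side is at most the expected number of choices of a first ray and candidates $u,v$ whose lazy steps lie on distinct finite orbits avoiding $I_m$. For such a choice, undo the changes of pairs in part (8), and attach these two orbits, without the lazy steps, as loops at $u$ and $v$.

Let $I^a$ and $I^b$ be the parts of $I_m$ on the new rays through $u$ and through $v$. Reorder the loops on $I_m\cup\{u\}$ so that $I^a\cup\{u\}$ comes first and $I^b$ second, each in the order of its ray. Then reorder the loops on $I^b\cup\{v\}$ into the order of their ray.

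The result differs finitely from $\omega'$, although it need not lie in $\mathbf S$. Every loop avoids the earlier vertices of its own ray. Erasing loops from the two rays separately therefore recovers both paths and all loops, and the last low columns then identify $u$ and $v$. The construction is thus injective up to the choice of first ray, and (A.11) follows from (B.1) for $P$.

Since $Q\le P$, equations (A.9)–(A.11) and the Cauchy–Schwarz inequality give

$$Q(A_n)\le8K\sqrt{2Q(G^c)}\,\sqrt2\le16K\sqrt\varepsilon\;.$$

With (A.8), this yields $Q(\mathbf S)\le6/K+\varepsilon+16K\sqrt\varepsilon$. Letting $\varepsilon\to0$ and then $K\to\infty$ shows $Q=0$. ∎

### A.2. Proof of Corollary 2.3

*Conditioning on the defects.* The pairs between $H$ and its complement form one bipartite design if $E$ is complete, and two vertex-disjoint ones if $E$ is bipartite. Call these designs the *parts*. Orient each of their pairs away from $H$ if it is an edge, and toward $H$ otherwise. Given the set $\xi$ of defects, $d^H$ prescribes finite out-degrees in each part.

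The conditional law of a part, given all other pairs, is summarized. If both sides of the part are infinite, it is unique by Theorem 2.2. If one side is finite, all orientations with the given out-degrees are equivalent, and it is again unique. Hence all summarized laws on the fiber have the same conditional law given $\xi$.

There are countably many possible sets $\xi$. We show below that each occurs in every equivalence class of the fiber. It then has positive probability under every summarized law on the fiber, so no two such laws are mutually singular. Since distinct extreme laws are singular, the corollary follows.

*Changing the defects.* Let $x,y$ lie in the fiber. They differ in finitely many pairs at each vertex, half of which are edges of $x$. Hence their difference decomposes into alternating trails, closed or doubly infinite. Only finitely many of its pairs lie outside the parts. In $x$, toggle each closed trail containing such a pair. On each infinite trail containing such pairs, toggle a finite segment with all of them in its interior. The result has the defects of $y$.

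Each remaining half-infinite tail is directed in the orientation given by $x$, and stays within one part. Its starting vertex has gained an out-arc if the tail points outward, and lost one if it points inward. Since $\Phi^H$ is unchanged, (2.2) shows that the numbers of outward and inward tails agree. If $E$ is bipartite, the identity $\sum_R\delta_i=\sum_C\delta_i$ shows that they agree in each part.

Pair each inward tail, starting at some vertex $b$, with an outward tail in the same part. Toggle the outward tail further, up to a vertex $a$ with $a\to b$ in both $x$ and $y$, and then toggle $ab$. All sufficiently distant vertices $a$ on the side opposite to $b$ qualify, so these pairs can be chosen distinct. All degrees are restored, and the resulting graph is equivalent to $x$. ∎

### A.3. Proof of Theorem 2.5

*Blocks.* If $x\sim y$, then $\vec y$ arises from $\vec x$ by reversing finitely many arc-disjoint directed cycles. This preserves the strong components and changes only pairs within blocks. Since blocks are vertex-disjoint, the change in each block preserves degrees by itself.

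Let $\mu$ be extreme. Then the blocks and the remaining pairs are almost surely constant. The conditional probability of an event in one block, given all pairs outside that block, is invariant under $\sim$ and hence constant. The blocks are therefore independent. Their laws are extreme, and Lemma A.2 applies.

Conversely, suppose the blocks and remaining pairs are constant, and the blocks are independent with extreme summarized laws. The joint law is then summarized. An invariant event is independent of every finite collection of blocks, and hence trivial. It remains to check that (a), (b) and (c) are extreme. For (c) this is Corollary 2.3.

*Forms (a) and (b).* Both laws are summarized, because a degree-preserving change has likelihood ratio one. Let $p,q$ be on the same side in (a), or rows in (b). By the Borel–Cantelli lemma, $N_{pq}\cup N_{qp}$ is infinite. Its elements lie in $N_{pq}$ independently, with odds $e^{\beta_p-\beta_q}$. Hence (2.5) holds and $X$ is irreducible. Almost every ergodic component inherits these properties, so Lemma A.2 applies to it.

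In case (b), any two columns differ in finitely many entries. The component thus has form (b), with the same differences $\beta_p-\beta_q$ and the same sums (2.3). These determine the law.

In case (a), the component has independent edges with log-odds $\beta_i+\beta_j+t$, for some $t$. Edge probabilities increase strictly in $t$, so a non-constant $t$ would make distinct edges positively correlated. Hence $t$ is constant. ∎

### A.4. Proof of Corollaries 2.6 and 2.7

If all sets $N_{pq}$ are infinite, the graph is irreducible, and forms (b) and (c) are excluded. Corollary 2.6 thus follows from the ergodic decomposition, Theorem 2.5, and the properties of $P_\beta$ shown in Sec. A.3.

If $\sum_ie^{-|\beta_i|}$ converges on one side, the sum of $X_{ij}-[\beta_i>0]$ over that side has finitely many non-zero terms, for each fixed $j$. It is invariant and not constant, so $P_\beta$ is not extreme. If the series converges on every side, $X$ is $H$-bounded by the Borel–Cantelli lemma. Its conditional laws on fibers are summarized, and extreme by Corollary 2.3. ∎

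### A.5. Proof of Lemma A.1

It suffices to exchange two consecutive vertices $w,w'$, with walks $\ell,\ell'$. If $\ell$ avoids $w'$, keep both walks. Otherwise write $\ell=\ell_0\,\sigma\,\sigma'$, where $\sigma$ ends at the first visit to $w'$ and starts at the last visit to $w$ before that. Assign $\sigma'\sigma\ell'$ to $w'$ and $\ell_0$ to $w$. To invert, cut the walk at $w'$ at its last visit to $w$ and at the next visit to $w'$. ∎

### A.6. Proof of Lemma A.2

Let $\mu$ be the law and put $D_{pq}=|N_{pq}|$. By irreducibility, each vertex has a neighbor and a non-neighbor, and each side has at least two vertices. Call $p,q$ *separated* if $D_{pq}+D_{qp}=\infty$. This event has probability zero or one.

Suppose $p,q$ are separated. Condition on the set $N_{pq}\cup N_{qp}$ and on all pairs which do not join it to $p$ or $q$. The variables $X_{pw}$, for $w$ in this set, are then exchangeable. Their limiting frequency $\theta_{pq}$ is invariant, hence constant. By de Finetti's theorem they are conditionally independent Bernoulli$(\theta_{pq})$.

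*The frequencies lie in $(0,1)$.* Suppose $\theta_{pq}=1$. Let $A$ be the set of $r$ on this side with $D_{rq}=\infty$ and $D_{qr}=0$ almost surely. Thus $p\in A$ and $q\notin A$. Take $r\in A$ and $s\notin A$ on the same side. We show that $D_{rs}=\infty>D_{sr}$.

If $D_{sq}<\infty$ or $s=q$, this is immediate. Otherwise $0<\theta_{sq}<1$. Any $w\in N_{sr}$ other than $q$ then lies in $N_{sq}$, and moving the edge $sw$ to $qw$ produces the null event $D_{qr}>0$. Hence $D_{sr}\le1$ almost surely, while $D_{rs}\ge D_{qs}-1=\infty$.

Thus $\theta_{rs}=1$, and so $D_{sr}=0$. No path of length two leads from any such $s^+$ to any such $r^+$. Then $q^+$ cannot reach $p^+$, contrary to irreducibility.

Conditional independence now shows that if two vertices are separated, every third vertex on their side is separated from both. So on each side either all pairs are separated or none is.

On a separated side, moving an edge from $qw$ to a non-edge $pw$ multiplies probabilities by $\theta_{pq}/(1-\theta_{pq})$. Moving an edge or a non-edge around three vertices shows that these factors are multiplicative. Hence there are real numbers $\beta_p$ such that

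$$\text{moving an edge from }qw\text{ to }pw\text{ multiplies }\mu\text{ by }e^{\beta_p-\beta_q}. \tag{A.12}$$

*Every side is separated.* Transpositions of pairs with a common vertex generate all finite permutations of $E$. By (A.12), $\mu$ is weighted exchangeable with weights $e^{\beta_i+\beta_j}$.

Suppose $\sum_je^{-|\beta_j|}$ converges on one side. By (A.12), $\mu\{X_{ij}=1,X_{ij'}=0\}\le e^{\beta_j-\beta_{j'}}$ for $j,j'$ on that side. Each $i$ has a neighbor and a non-neighbor, so the Borel–Cantelli lemma gives $X_{ij}=[\beta_j>0]$ for all but finitely many $j$. This contradicts separation of the vertices $i$.

Hence the series diverges on every side, and so does $\sum_{ij}e^{-|\beta_i+\beta_j|}$. By the weighted de Finetti theorem (App. B) and extremality, the edges are independent with log-odds $\beta_i+\beta_j+t$. Irreducibility makes $t$ finite. This is (a).

*The rows are separated and the columns are not.* The conditional law of column $j$, given the other columns, satisfies (A.12). It lives on a countable set, because any two columns differ in finitely many entries. Let $z$ be one of its atoms. It contains a zero and a one, so (A.12) gives

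$$\sum_{i:\,z_i=0}e^{\beta_i}+\sum_{i:\,z_i=1}e^{-\beta_i}<\infty\;.$$

Thus $\sum_ie^{-|\beta_i|}<\infty$, and the sum in (2.3) has finitely many non-zero terms. This sum is invariant, hence constant. Together with (A.12), it determines the conditional law, which therefore does not depend on the other columns. The remaining conditions in (b) follow from irreducibility and separation.

*No side is separated.* On each side fix a vertex $j_0$, and put $j$ into $H$ if $D_{jj_0}\ge D_{j_0j}$. The difference of these two numbers is invariant, so $H$ is almost surely constant. We show that $X$ is $H$-bounded.

Fix $i$ with $ij_0\in E$, and a vertex $i'\ne i,j_0$ on the side of $i$. Let $B_N$ be the event that $X_{iw}\neq X_{i'w}$ for some $w>N$. Then $\mu(B_N)\to0$. Let $A$ be the event that $X_{ij_0}=1$ and $X_{ij}=0$ for infinitely many $j\in H$.

On $A\setminus B_N$, with $N$ large, take the least such $j>N$. Then $D_{jj_0}\ge D_{j_0j}\ge1$. Choose $k\in N_{jj_0}$ uniformly, and replace the edges $ij_0,kj$ by $ij,kj_0$. Since $X_{i'j}=0$, we have $k\ne i'$. In the result, $j$ is therefore the only vertex beyond $N$ at which $i$ and $i'$ differ, and $k$ is one of $D_{j_0j}\le D_{jj_0}$ vertices. By (B.1), $\mu(A\setminus B_N)\le\mu(B_N)$, so $\mu(A)=0$.

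Exchanging edges and non-edges shows likewise that, if $X_{ij_0}=0$, then $i$ has finitely many neighbors outside $H$. Now $j_0$ has both a neighbor and a non-neighbor, and neighborhoods on the same side differ finitely. Hence every $i$ satisfies $X_{ij}=[j\in H]$ for all but finitely many $j$.

Finally, fix $i,j\notin H$. Consider the event that $ij$ is an edge, there are infinitely many edges outside $H$, and neither $i$ nor $j$ has a neighbor outside $H$ with label above $N$. Take the first edge $kl$ outside $H$ with $k,l>N$ and $k$ on the side of $i$. Replace $ij,kl$ by $il,kj$. This map is injective, and its image lies in the event that $i$ has a neighbor outside $H$ with label above $N$. The probability of that event tends to zero.

Hence there are almost surely finitely many edges outside $H$. The same argument applies to non-edges within $H$. Thus $X$ is $H$-bounded, the invariants $d^H$ and $\Phi^H$ are constant, and (c) holds. ∎

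## APPENDIX B: INVARIANT MEASURES

*Mass transport.* Consider a Borel equivalence relation with countable classes on a standard Borel space. A finite measure $Q$ is *invariant* if it is preserved by every Borel bijection between subsets which moves points within their classes. Equivalently [8],

$$\int\sum_{\omega'}\kappa(\omega,\omega')\,Q(d\omega)=\int\sum_{\omega}\kappa(\omega,\omega')\,Q(d\omega') \tag{B.1}$$

for every Borel function $\kappa\ge0$ supported on equivalent pairs. The relation $\sim$ is generated by the maps which replace one finite induced subgraph by another with the same degrees. Its invariant laws are therefore the summarized laws.

*Ergodic decomposition.* An invariant law is extreme if and only if it is *ergodic*, that is, trivial on invariant events. Distinct ergodic laws are mutually singular. Every invariant law is a unique mixture of ergodic laws, and the component is a Borel function of the sample [10, Theorem 3.3].

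*Weighted sequences.* Let $\alpha_1,\alpha_2,\dots$ be real numbers. A law on binary sequences is *weighted exchangeable* with weights $e^{\alpha_k}$ if, for each $n$, the probability of $(x_1,\dots,x_n)$ is $\exp(\sum_k\alpha_kx_k)$ times a symmetric function. If $\sum_ke^{-|\alpha_k|}=\infty$, every such law is a mixture of product laws with log-odds $\alpha_k+t$, where $t\in[-\infty,\infty]$. See [12, 18], and [1, Theorem 7] for this formulation.
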